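\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\begin{document}

\begin{center}
\Large\textbf{Rationalizability and Computability in Monotone Games with Incomplete Information}

\vspace{0.4cm}
\large Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper asks whether the point rationalizable choices in a game with strategic complements and incomplete information can be computed. Choices and parameters are one-dimensional, and utility is linear in the own parameter and strictly concave in the own choice. If each player's set of beliefs is convex and has a least and a greatest element, these choices are known to form an interval, which an iterative procedure approaches from the outside. We prove an exact converse. The sets that arise, at algebraic parameter values, in piecewise polynomial games with algebraic coefficients are precisely the intervals whose endpoints some algorithm can approach from the outside. In particular, the greatest equilibrium choice can be an uncomputable number. Two symmetric players with commonly known uniform beliefs suffice. In this two-player setting we also show that, for smooth utilities that are ratios of polynomials, it is undecidable whether the equilibrium is unique, and that neither uniqueness nor multiplicity can always be certified. On the positive side, games with polynomial utilities and piecewise polynomial extreme beliefs can be solved exactly. For twice continuously differentiable utilities, we give two-sided bounds after $k$ rounds whose gap is of order $1/k$ on average over a common subsidy.
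\end{abstract}

\section{Introduction}

We study games with strategic complements in which every player privately knows a parameter of his utility function. Much of the appeal of these games is that their solution is constructive. By the work of Topkis (1979), Vives (1990) and Milgrom and Roberts (1990), iterating best responses from the greatest and the least choices leads to the greatest and the least equilibrium, and these equilibria bound the rationalizable choices. Athey (2001) and Van Zandt and Vives (2007) developed the theory of monotone equilibria under incomplete information.

Van Sloun (2025) studies point rationalizability (Bernheim, 1984) when beliefs about parameters are only known to lie in a given set, in the spirit of Battigalli and Siniscalchi (2003). He shows that the point rationalizable choices form an interval, whose endpoints are the limits of an iterative procedure. In his Bertrand and Cournot examples the limits have a closed form, and the interval reduces to a point when each player has a single parameter belief.

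This leaves two questions. First, can the limit of the procedure be determined in general? A choice that has survived many rounds may still be eliminated later. Second, when is the interval a point? The literature offers sufficient conditions, see for example Moulin (1984) and Morris and Shin (2006), and one would like a condition that is also necessary. We show that, for games given by a finite formula, neither question has an algorithmic answer. Throughout, choices and parameters lie in compact intervals, and utility is linear in the own parameter and strictly concave in the own choice. Our negative results use only two symmetric players whose parameters are independent and commonly known to be uniform.

Theorem 1 is a converse to van Sloun's theorem. The procedure approaches the lower endpoint from below and the upper endpoint from above. We show that every interval whose endpoints can be approached in this way, by any algorithm, is a set of point rationalizable choices in a game with a piecewise polynomial utility function with algebraic coefficients. Hence there is a single such game whose greatest equilibrium no algorithm can compute to arbitrary precision.

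Theorem 2 concerns smooth games. For utilities that are ratios of polynomials with rational coefficients, no algorithm can tell apart the games with a unique rationalizable choice for every parameter from the games in which, for 99 percent of the parameters, every choice is rationalizable. Moreover, every sufficient condition for uniqueness that an algorithm can verify misses some game with a unique equilibrium. The same is true for multiplicity.

Two positive results mark the limits of these findings. Theorem 3 shows that the game can be solved exactly if utilities are polynomial and the extreme beliefs are piecewise polynomial. Theorem 4 shows that, for twice continuously differentiable utilities, running the procedure with a small tax or subsidy yields inner bounds. These meet the usual outer bounds for all but countably many levels of a common subsidy.

The closest earlier results that we know of concern computational complexity. For finite supermodular games given by Boolean circuits, Etessami, Papadimitriou, Rubinstein and Yannakakis (2020) show that finding an extremal equilibrium is NP-hard, and Dang, Qi and Ye (2011) show that uniqueness of a Tarski fixed point is coNP-hard. Both problems are decidable. Noncomputability is known in economic models where choices range over all natural numbers (Prasad, 1991), or where the primitives are arbitrary computable functions (Richter and Wong, 1999). Our primitives are compact and semialgebraic, and with finitely many parameter values both of our questions would be decidable. In other settings, Fayaz-Bakhsh and Fazli (2026) construct elimination procedures that never terminate, and Hirota (2026) finds noncomputable basin probabilities for the replicator dynamics. The form of Theorem 1 is inspired by the characterization of entropies in Hochman and Meyerovitch (2010).

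The idea behind Theorems 1 and 2 is that, with uniform parameters, a round of reasoning acts linearly on the distribution function of the opponent's choice, up to truncation. We store the state of a computation in the frequency of a small wave in this distribution function. The remaining difficulties are to do so with a finite formula, to keep choices strategic complements, and to let an arbitrarily faint wave move the equilibrium by a large amount. The coding of computations by integers is due to Minsky (1967) and Conway (1972), and Berg and Meinardus (1994) represented the Collatz map by a linear operator. Shevchenko, Liu and Liu (2026) also read off halting from the mean of a function, in a problem on vector fields. Our uniqueness argument is a continuum version of one for saturated networks (Massai, Como and Fagnani, 2022). In zero-sum games, the reduction of polynomial utilities to moments goes back to Dresher, Karlin and Shapley (1950), and Glicksberg and Gross (1953) showed that rational utilities can behave much worse.

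Section 2 describes the model and Section 3 states the results. Section 4 applies them to price and quantity competition, and Section 5 concludes. The proofs are in the appendix.

\section{Point Rationalizability in Monotone Games}

\subsection{Monotone Games with Incomplete Information}

There is a finite set $N$ of players. Player $i$ has a choice set $C_i=[\underline c_i,\bar c_i]$ and a parameter set $\Theta_i$, both compact intervals of positive length, and a utility function $u_i(\theta_i,c_i,c_{-i})$. A \emph{parameter belief} $f_i=(f_{ij})_{j\ne i}$ consists of a density on $\Theta_j$ for every opponent $j$, and belongs to a given set $M_i$. A \emph{choice belief} $\beta_i=(\beta_{ij})_{j\ne i}$ consists of measurable functions $\beta_{ij}:\Theta_j\to C_j$. Expected utility is
\[
U_i(\theta_i,c_i,\beta_i,f_i)=\int u_i\bigl(\theta_i,c_i,(\beta_{ij}(\theta_j))_{j\ne i}\bigr)\prod_{j\ne i}f_{ij}(\theta_j)\,d\theta_{-i}.
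\]

\begin{assumption}
For every player, $u_i(\theta_i,c_i,c_{-i})=\theta_ic_i+v_i(c_i,c_{-i})$, where $v_i$ is continuous and strictly concave in $c_i$. For $c_i'>c_i$, the difference $v_i(c_i',c_{-i})-v_i(c_i,c_{-i})$ is weakly increasing in every $c_j$ with $j\neq i$.
\end{assumption}

\begin{assumption}
Every $M_i$ is convex, and has a least element $\underline f_i$ and a greatest element $\bar f_i$ with respect to first-order stochastic dominance in every component.
\end{assumption}

\begin{definition}
A game is \emph{monotone} if it satisfies Assumptions 1 and 2. A monotone game is \emph{uniform} if it has two players with the same choice set $C$, parameter set $\Theta$ and function $v$, and each $M_i$ contains only the uniform density.
\end{definition}

Monotone games satisfy the four assumptions of van Sloun (2025), as the proof of Lemma 1 shows. In a uniform game we write utility as $\theta c+v(c,d)$, where $d$ is the opponent's choice.

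\subsection{Point Rationalizability}

\begin{definition}
Put $P_i^0(\theta_i)=C_i$. For $k\ge1$, a choice belongs to $P_i^k(\theta_i)$ if it maximizes $U_i(\theta_i,\cdot,\beta_i,f_i)$ over $P_i^{k-1}(\theta_i)$ for some $f_i\in M_i$ and some $\beta_i$ with $\beta_{ij}(\theta_j)\in P_j^{k-1}(\theta_j)$ for all $j\neq i$ and all $\theta_j$. The \emph{point rationalizable} choices are those in $P_i(\theta_i)=\bigcap_kP_i^k(\theta_i)$.
\end{definition}

Let $c_i^*(\theta_i,\beta_i,f_i)$ be the unique maximizer of expected utility over $C_i$. For a profile $\beta=(\beta_j)_{j\in N}$ of measurable functions $\beta_j:\Theta_j\to C_j$, put
\[
\bar B_i(\beta)(\theta_i)=c_i^*(\theta_i,\beta_{-i},\bar f_i),\qquad
\underline B_i(\beta)(\theta_i)=c_i^*(\theta_i,\beta_{-i},\underline f_i).
\]
The iterative procedure starts from $h_i^0\equiv\bar c_i$ and $l_i^0\equiv\underline c_i$, and sets $h^k=\bar B(h^{k-1})$ and $l^k=\underline B(l^{k-1})$. The next lemma is known. Part (a) is Theorem 1 of van Sloun (2025), and part (b) is the argument of Topkis (1979) and Vives (1990).

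\begin{lemma}
In a monotone game, $l^k$ increases to a limit $l$ and $h^k$ decreases to a limit $h$. Moreover:

(a) $P_i^k(\theta_i)=[l_i^k(\theta_i),h_i^k(\theta_i)]$ and $P_i(\theta_i)=[l_i(\theta_i),h_i(\theta_i)]$, and all these bounds are continuous and weakly increasing in $\theta_i$.

(b) $h=\bar B(h)$, and $\beta\le\bar B(\beta)$ implies $\beta\le h$. Likewise $l=\underline B(l)$, and $\beta\ge\underline B(\beta)$ implies $\beta\ge l$.
\end{lemma}

We call the game \emph{dominance solvable} if $l=h$. In a uniform game $\underline B=\bar B$, and the fixed points of this map are the Bayesian Nash equilibria. Then $l$ and $h$ are the least and the greatest equilibrium, and both are symmetric. So a uniform game is dominance solvable exactly when its equilibrium is unique.

\subsection{Finite Descriptions and Computability}

A function on a box is \emph{piecewise polynomial} if the box is a finite union of polytopes with algebraic vertices, on the interior of each of which the function is a polynomial with real algebraic coefficients. It is \emph{rational} if it is a ratio of two such polynomials and the denominator has no zero on the box.

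\begin{definition}
A monotone game is \emph{finitely described} if the endpoints of all $C_i$ and $\Theta_i$ are algebraic, the densities in $\underline f_i$ and $\bar f_i$ are piecewise polynomial, and each $v_i$ is piecewise polynomial or rational. We call such a game \emph{polynomial}, \emph{rational} or \emph{piecewise polynomial} if every $v_i$ is.
\end{definition}

We use the theorem of Tarski (1951): quantifiers can be eliminated by an algorithm from any first-order formula built from polynomial inequalities with real algebraic coefficients. The sets and functions defined by such formulas are called \emph{semialgebraic}. If there were only finitely many parameter values, with algebraic values and probabilities, the extremal equilibria would be defined by such a formula and could be computed exactly.

\begin{definition}
A real number $b$ is \emph{upper semicomputable} if some algorithm lists exactly the rational numbers greater than $b$. A number $a$ is \emph{lower semicomputable} if $-a$ is upper semicomputable.
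\end{definition}

A number can be computed to every precision exactly when it is both upper and lower semicomputable. Neither property implies the other (Specker, 1949). For example, the sum of $2^{-e}$ over the indices $e$ of the Turing machines that halt on empty input is lower semicomputable but not computable.

Finally, we need a convenient form of the halting problem.

\begin{definition}
A function $g:\{1,2,\dots\}\to\{0,1,2,\dots\}$ is a \emph{Collatz map} if there are an integer $Q\geq1$ and integers $\alpha_r,\gamma_r\ge0$ with $g(Qj+r)=\alpha_rj+\gamma_r$ for all $j\ge1$ and $r\in\{1,\dots,Q\}$. An integer $s\ge1$ \emph{halts} if the sequence $s,g(s),g(g(s)),\dots$ reaches $0$.
\end{definition}

\section{Computability Results under Point Rationalizability}

Our first theorem identifies the sets of point rationalizable choices that finitely described games can have.

\begin{theorem}
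For a set $I\subseteq\R$, the following are equivalent.

(i) $I=P_i(\theta_i)$ for some player $i$ and algebraic parameter $\theta_i$ in a finitely described monotone game.

(ii) $I=P_1(0)$ in a piecewise polynomial uniform game with $\Theta=[0,1]$.

(iii) $I=[a,b]$ with $a\le b$, where $a$ is lower semicomputable and $b$ is upper semicomputable.
\end{theorem}

Take $a$ and $b$ uncomputable. We obtain one fixed game in which the iterative procedure converges, but no computable function bounds the number of rounds needed for a given precision. No other method computes the extremal equilibria either. This is not peculiar to the parameter $0$: in the game that we construct, $P_1(\theta)=[a+\mu\theta,b+\mu\theta]$ for all $\theta\in[0,\frac15]$, with $\mu$ a positive rational number.

The utility function in Theorem 1 has kinks. The next theorem uses real-analytic utilities that are arbitrarily close to quadratic.

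\begin{theorem}
Let $g$ be a Collatz map, and let $s\ge1$ and $H\ge5$ be integers. From these data one can compute rational functions $W_1,W_2$ on $[-1,1]^2$ with rational coefficients, where $W_2$ is odd in each variable, and a rational $\varepsilon_0>0$, with the following property. For every rational $\varepsilon\in(0,\varepsilon_0]$, the two games below are uniform games with $C=[-1,1]$ and $v_{cc}<0<v_{cd}$.

(a) Let $\Theta=[-H,H]$ and $v(c,d)=-\frac12c^2+Hcd+\varepsilon W_1(c,d)$. If $s$ halts, the game is dominance solvable. If $s$ does not halt, then $P_i(\theta)=C$ whenever $|\theta|\le H-4$.

(b) Let $\Theta=[-1,1]$ and $v(c,d)=-\frac12c^2+cd+\varepsilon W_2(c,d)$. Choosing $c=\theta$ is an equilibrium. The game is dominance solvable if and only if $s$ does not halt.
\end{theorem}

With $H=400$, part (a) gives the gap mentioned in the introduction. The two parts go in opposite directions, which yields the following.

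\begin{corollary}
Consider the rational uniform games with $C=[-1,1]$, $0\in\Theta$ and $v_{cc}<0<v_{cd}$. No algorithm stops on exactly the dominance solvable ones, and no algorithm stops on exactly the others. Nor can an algorithm assign to each of these games a number $k$ such that $P_1^k(0)$ has length at most $1$ whenever the game is dominance solvable.
\end{corollary}

Division is essential for Theorem 2. The next two results allow for any number of players and for sets of beliefs.

\begin{theorem}
In a polynomial game the functions $l_i$ and $h_i$ are semialgebraic, and formulas for them can be computed from the description of the game. In particular, dominance solvability is decidable, and $P_i(\theta_i)$ has algebraic endpoints for algebraic $\theta_i$.
\end{theorem}

Lastly, we ask what finitely many rounds can guarantee in a smooth game. A \emph{subsidy} $t\in\R$ adds $tc_i$ to the utility of every player $i$. We write $h_i^k(\theta_i;t)$, $h_i(\theta_i;t)$ and so on for the bounds in the subsidized game.

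\begin{theorem}
Consider a monotone game in which every $v_i$ is twice continuously differentiable. Let $L_{ij}=\max\partial^2v_i/\partial c_i\partial c_j$ and $\Lambda\ge\sum_i\sum_{j\ne i}L_{ij}(\bar c_j-\underline c_j)$. Then for all $i$, $\theta_i$, $t$ and $k\geq1$,
\begin{gather*}
h_i^k(\theta_i;t-\Lambda/k)\le h_i(\theta_i;t)\le h_i^k(\theta_i;t),\\
l_i^k(\theta_i;t)\le l_i(\theta_i;t)\le l_i^k(\theta_i;t+\Lambda/k).
\end{gather*}
In each line, the gap between the outer terms has integral at most $\Lambda(\bar c_i-\underline c_i)/k$ over $t\in\R$. For every $t$ outside a countable set, both gaps tend to zero as $k\to\infty$, for all $i$ and $\theta_i$.
\end{theorem}

Theorem 4 provides a stopping rule: increase $k$ until the gaps are below the desired precision. The answer is correct whenever the rule stops, and the rule stops for all but countably many subsidies. By Theorem 2(a), no correct rule stops in every rational game.

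\section{Applications}

\subsection{Bertrand Model with Nonlinear Cross-Price Effects}

Two firms choose prices in $[0,\bar p]$. Firm $i$ has marginal cost $\theta_i$ and profit
\[
(p_i-\theta_i)\bigl(\alpha-p_i+D(p_j)\bigr),
\]
where $D$ is weakly increasing and twice continuously differentiable. Beliefs satisfy Assumption 2. The Bertrand example of van Sloun (2025) has $D(p)=p$. Up to a term that does not depend on $p_i$, profit equals $\theta_ip_i+p_i(\alpha-p_i+D(p_j))$, so the game is monotone.

If $D$ is a polynomial and the game is finitely described, Theorem 3 yields the point rationalizable prices exactly, whether or not best responses are contractions. For general $D$, Theorem 4 applies with $\Lambda=2\bar p\max D'$, and a subsidy acts as a shift in $\alpha$. Compute the lower bound after $k$ rounds with intercept $\alpha+\Lambda/k$, and the upper bound after $k$ rounds with intercept $\alpha-\Lambda/k$. Every price that is at least the former and at most the latter is point rationalizable with intercept $\alpha$.

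\subsection{Cournot Model with Private Costs}

With two players, our negative results extend to strategic substitutes. In the game of Theorem 2(b), change the sign of the choice and the parameter of player 2. As $W_2$ is odd in each variable, both players then have utility $\theta c-\frac12c^2-cd-\varepsilon W_2(c,d)$. Put $q_i=1+c_i$ and $\kappa_i=4-\theta_i$, and let
\[
V(q_i,q_j)=\frac{W_2(q_i-1,q_j-1)-W_2(-1,q_j-1)}{q_i}.
\]
The factor $q_i$ cancels, so $V$ is rational on $[0,2]^2$. Up to terms that do not depend on $q_i$, utility equals
\[
q_i\bigl(6-q_i-q_j-\varepsilon V(q_i,q_j)\bigr)-\bigl(\kappa_iq_i-\tfrac12q_i^2\bigr).
\]
This is a symmetric Cournot duopoly with capacity $2$, economies of scale, and cost parameters that are independent and uniform on $[3,5]$. For small $\varepsilon$, inverse demand is positive, decreasing in both quantities and almost linear. Producing $q_i=5-\kappa_i$ is an equilibrium. It is the only equilibrium, and the only point rationalizable behavior, if and only if $s$ does not halt. So uniqueness is undecidable in this family of duopolies.

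For a concrete case, let $g(1)=0$, $g(n)=n/2$ for even $n$, and $g(n)=5n+1$ for odd $n>1$, and take $s=7$. The duopoly has a unique equilibrium exactly when the sequence $7,36,18,9,46,\dots$ never reaches $1$. This sequence is conjectured to diverge, but we know of no proof that it avoids $1$.

\section{Discussion and Conclusion}

The iterative procedure shows that the point rationalizable choices form an interval that can be approached from the outside. For a given parameter in a finitely described game, Theorem 1 shows that nothing more is true. The difficulty arises already with one commonly known belief. Its source is that, with a continuum of parameters, players reason about an entire distribution of choices.

Our results have limitations. The hard games are constructed for the purpose, and Theorem 4 shows that in smooth games the obstacle to approximation is confined to exceptional subsidies. The degree of the rational functions in Theorem 2 grows with $s$, and we do not know whether uniqueness is undecidable for a fixed degree. We also do not know whether a single rational game can have an uncomputable bound. Finally, the proof of Theorem 3 uses that utility is linear in the parameter, and it leaves open the case of general polynomial utilities.

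\section{Appendix}

We write $x_+=\max\{x,0\}$. The following observation is used in the proofs of Theorems 1, 2 and 3.

\begin{lemma}
Let $z:[\underline c,\bar c]\to\R$ be strictly decreasing and right-continuous. For $\theta\in\R$, let $\beta^z(\theta)$ be the unique maximizer of $\theta c+\int_{\underline c}^cz(t)\,dt$. Then, for $c\in[\underline c,\bar c)$, we have $\beta^z(\theta)>c$ if and only if $\theta+z(c)>0$.
\end{lemma}

\begin{proof}
If $\theta+z(c)>0$, the objective is strictly increasing up to some point beyond $c$. Otherwise it is strictly decreasing on $[c,\bar c]$.
\end{proof}

In the uniform games below, $v(c,d)=v(\underline c,d)+\int_{\underline c}^cm(t,d)\,dt$, where $m$ is bounded, and is strictly decreasing and right-continuous in its first argument. For measurable $\beta:\Theta\to C$, put
\[
z_\beta(c)=\E\, m(c,\beta(\theta)),
\]
with $\theta$ uniform. The best response to $\beta$ is $\beta^{z_\beta}$. So $\beta$ is a symmetric equilibrium if and only if $\beta=\beta^{z_\beta}$.

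\subsection*{Proof of Lemma 1}

\begin{proof}
For $c_i'>c_i$, the expected gain from choosing $c_i'$ instead of $c_i$ is increasing in $\theta_i$. It also weakly increases if the distribution of each opponent's choice rises in first-order stochastic dominance. To see this, use independence and change one distribution at a time. As maximizers are unique, $c_i^*$ weakly increases under the same changes. Uniqueness also implies that maximizers converge whenever expected utilities converge uniformly in $c_i$. By induction, $l^k$ and $h^k$ are continuous and weakly increasing in the parameter, and $l^{k-1}\le l^k\le h^k\le h^{k-1}$.

Suppose that (a) holds for round $k-1$, and let $(\beta_i,f_i)$ be admissible in round $k$. The distribution of $\beta_{ij}$ under $f_{ij}$ lies between that of $l_j^{k-1}$ under $\underline f_{ij}$ and that of $h_j^{k-1}$ under $\bar f_{ij}$. Hence
\[
c_i^*(\theta_i,\beta_i,f_i)\in[l_i^k(\theta_i),h_i^k(\theta_i)]\subseteq P_i^{k-1}(\theta_i),
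\]
and $c_i^*$ is also the unique maximizer over $P_i^{k-1}(\theta_i)$. The line segment from $(l_{-i}^{k-1},\underline f_i)$ to $(h_{-i}^{k-1},\bar f_i)$ consists of admissible beliefs, and $c_i^*$ varies continuously along it. So the whole interval is attained. Intersecting over $k$ gives the formula for $P_i(\theta_i)$.

By dominated convergence and uniform continuity of $v_i$, expected utility against $h^k$ converges to expected utility against $h$, uniformly in $c_i$. So $h=\bar B(h)$, and therefore $h$ is continuous and weakly increasing. If $\beta\le\bar B(\beta)$, then $\beta\le h^k$ for all $k$ by induction. The argument for $l$ is the same.
\end{proof}

\subsection*{Proof of Theorem 1}

We use two published results. Register programs, with instructions to add one, subtract one and test for zero, can simulate every Turing machine (Minsky, 1967, Chapters 11 and 14). And for every irrational $x$, the numbers $3^i5^jx$ with integers $i,j\ge0$ are dense modulo $1$ (Furstenberg, 1967, Theorem IV.1).

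\begin{proof}
Clearly (ii) implies (i).

To see that (i) implies (iii), we show by induction that $h_i^k(\theta_i)$ can be computed to any precision from $k$, an algebraic $\theta_i$ and the description of the game. Each $h_j^{k-1}$ is continuous and monotone, so by refining a grid we can find a step function within any prescribed uniform distance of it. A Lipschitz constant for $v_i$ and the probabilities of the grid cells can be computed. So $U(c)=U_i(\theta_i,c,h^{k-1}_{-i},\bar f_i)$ can be computed to any precision at algebraic $c$. By strict concavity, the maximizer is below $q$ if and only if either $q>\bar c_i$, or $U(c)>U(c')$ for some algebraic $c<c'\le q$ in $C_i$. A search confirms this whenever it is true, and likewise on the other side. This completes the induction. Since $q>h_i(\theta_i)$ if and only if $q>h_i^k(\theta_i)$ for some $k$, the number $h_i(\theta_i)$ is upper semicomputable. The argument for $l_i(\theta_i)$ is symmetric.

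We prove that (iii) implies (ii) in six steps.

\emph{Step 1: A program.} A program has finitely many states, registers and instructions. An instruction leads from a state $q$ to a state $q'$ and does one of four things. It adds one to a register, or subtracts one from a register (allowed only if the register is positive), or tests a register (allowed only if the register is zero), or it \emph{turns}. Several instructions may be allowed at the same time, so the program can guess.

We name the states and registers by distinct odd primes. If register $p$ holds $x_p$, the \emph{code} of the configuration in state $q$ is $q\prod_pp^{x_p}$. A run also has a real \emph{phase}, which starts at $0$. A turn leaves the registers unchanged and adds $\sqrt2\prod_pp^{x_p}$ to the phase. The other instructions do not affect the phase.

We fix, once and for all, the following program. It starts with a number $e$ in an input register and with the other registers, among which are $3$ and $5$, empty. It guesses a sign $\pm$ and contents $i,j$ for the registers $3$ and $5$. It then simulates Turing machine number $e$ on a copy of $(\pm,i,j)$. If that machine halts, the program empties all registers except $3$ and $5$, turns once, empties these two registers, and enters a final state $q_\pm$. Thus the runs that end in $q_\pm$ have code $q_\pm$, and their phases are exactly the numbers $3^i5^j\sqrt2$ for which machine $e$ halts on $(\pm,i,j)$.

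Let $\mathcal P$ consist of $2$ and the primes of this program, and put $\rho=1/(3\prod_{p\in\mathcal P}p)\le\frac1{90}$. This number does not depend on $a$ and $b$. We may assume that
\[
0<a\le b<\rho.
\]
Indeed, a change of units $\hat c=\mu c+\nu$ with rational $\mu>0$ and $\nu$ preserves semicomputability. With $\hat v(\hat c,\hat d)=\mu v(c,d)$ we have $\theta\hat c+\hat v=\mu(\theta c+v)+\nu\theta$, so it also preserves the class of games and their best responses.

Choose $e$ such that machine $e$ halts on $(+,i,j)$ exactly if the fractional part of $-3^i5^j\sqrt2$ lies in $(b,\rho)$, and on $(-,i,j)$ exactly if the fractional part of $2\rho-3^i5^j\sqrt2$ lies in $(0,a)$. Such a machine exists by (iii). Let $s$ be the code of the initial configuration with input $e$.

\emph{Step 2: Running the program on waves.} Let $\mathcal X$ be the Banach space of Lipschitz functions $w:\R\to\R$ with $w(x+\frac12)=-w(x)$. The norm is $\sup|w|$ plus the Lipschitz constant. These functions have period $1$ and mean zero. Let $\tau_*$ be the function of period $1$ that equals $(\rho-|x-\rho|)_+$ on $[0,1]$, and put
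\[
\tau(x)=\sum_{J\subseteq\mathcal P}(-1)^{|J|}\,\tau_*\Bigl(x+\sum_{p\in J}\frac1p\Bigr).
\]
Pairing $J$ with $J\cup\{p\}$ and telescoping gives
\begin{equation}\label{cancel}
\sum_{j=0}^{p-1}\tau(x+j/p)=0\qquad\text{for all }p\in\mathcal P.
\end{equation}
The case $p=2$ shows that $\tau\in\mathcal X$. For nonempty $J$, the shift $\sum_{p\in J}1/p$ is a multiple of $3\rho$ and is not an integer, so the corresponding term vanishes on $[-\rho,3\rho]$. Hence
\begin{equation}\label{ramp}
\tau(x)=x_+\quad\text{and}\quad\tau(2\rho+x)=(-x)_+\qquad\text{for }|x|\le\rho.
\end{equation}

For odd $p\in\mathcal P$, define operators on bounded functions on $\R$ by
\begin{align*}
\mathsf A_pw(x)&=w(px),&
\mathsf D_pw(x)&=\frac1p\sum_{j=0}^{p-1}w\Bigl(\frac{x+j}p\Bigr),\\
\mathsf Z_pw(x)&=w(x)+(\mathsf A_p\mathsf D_pw)(x+\tfrac12),&
\mathsf Tw(x)&=w(x+\sqrt2).
\end{align*}
Because $p$ is odd, they are bounded operators on $\mathcal X$. For $\mathsf D_p$, note that $\mathsf D_pw$ has period $1$ and changes sign under a shift by $p/2$. On $\mathcal X$ we have $\mathsf Z_pw=w-\mathsf A_p\mathsf D_pw$. The shift by $\frac12$ lets us subtract while using only positive coefficients, which is what will preserve strategic complements.

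For odd $n\geq1$, let $\tau_{n,\varphi}(x)=\tau(nx+\varphi)$, an element of $\mathcal X$. Then $\mathsf A_p\tau_{n,\varphi}=\tau_{pn,\varphi}$ and $\mathsf T\tau_{n,\varphi}=\tau_{n,\varphi+n\sqrt2}$. By (\ref{cancel}),
\[
\mathsf D_p\tau_{n,\varphi}=\begin{cases}\tau_{n/p,\varphi}&\text{if }p\mid n,\\0&\text{otherwise,}\end{cases}
\qquad
\mathsf Z_p\tau_{n,\varphi}=\begin{cases}0&\text{if }p\mid n,\\\tau_{n,\varphi}&\text{otherwise.}\end{cases}
\]
To an instruction from $q$ to $q'$ we assign the operator $\mathsf A_{q'}\mathsf X\mathsf D_q$, where $\mathsf X$ is $\mathsf A_p$, $\mathsf D_p$, $\mathsf Z_p$ or $\mathsf T$ according to whether it adds, subtracts, tests or turns. Let $K$ be the sum of these operators. If $n$ and $\varphi$ are the code and phase of a run, then $K\tau_{n,\varphi}$ is the sum of the waves of its one-step continuations.

From now on, $\varepsilon$ is a sufficiently small positive rational number. Then
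\[
w^*=\sum_{k\ge0}\varepsilon^{k+1}K^k\tau_{s,0}
\]
converges in $\mathcal X$, has norm $O(\varepsilon)$, and satisfies $w^*=\varepsilon(\tau_{s,0}+Kw^*)$. It is a combination of the waves of all finite runs, with positive weights. The weights are summable, since the number of runs grows at most exponentially in their length.

Put $\xi^\pm=\mathsf D_{q_\pm}w^*$, which retains only the runs that end in $q_\pm$. By (\ref{ramp}) and the choice of $e$, on $[0,\rho]$ the function $\xi^+$ is a positive combination of functions $(x-r)_+$ with $r\in(b,\rho)$, and $\xi^-$ is a positive combination of functions $(r-x)_+$ with $r\in(0,a)$. By Furstenberg's theorem, the values of $r$ that occur are dense in these intervals. So for $x\in[0,\rho]$,
\begin{equation}\label{output}
\xi^\pm(x)\ge0,\qquad \xi^+(x)>0\iff x>b,\qquad \xi^-(x)>0\iff x<a.
\end{equation}

\emph{Step 3: The game.} Let $\Theta=[0,1]$ and $C=[0,1+\rho]$. Put $\Delta(x)=(1-|x|)_+$ and $\chi(x)=\Delta(x-1)+\Delta(x)+\Delta(x+1)$. Then $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For a bounded function $\omega$ on $[-1,1]$, define
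\[
\tilde\omega(x)=\sum_{k\in\mathbb Z:\,|x-k|<1}\Delta(x-k)\,\omega(x-k).
\]
We have $\sup|\tilde\omega|\le\sup|\omega|$. If $\omega$ is the restriction of a function of period $1$, then $\tilde\omega$ is that function. For bounded $w$ on $\R$ and $c\in C$, let
\[
\Pi w(c)=\chi(8c-4)\,(\tau_{s,0}+Kw)(8c-4)+(\rho-c)_+\,\mathsf D_{q_-}w(c)+(c-1)_+\,\mathsf D_{q_+}w(c-\tfrac12).
\]
For $d\in C$, let $\omega_d(x)=\mathbf 1\{d>\frac12+\frac x8\}-d+\frac x8$. The game is given by
\[
m(c,d)=d-\tfrac12-c+\varepsilon\,\Pi\tilde\omega_d(c),\qquad v(c,d)=\int_0^cm(t,d)\,dt.
\]

Each operator in Step 2 is a finite positive combination of substitutions of increasing affine maps, with all coefficients in $\Q(\sqrt2)$. Therefore
\[
\Pi\tilde\omega_d(c)=\alpha_0(c)+\sum_{r\geq1}\alpha_r(c)\bigl(\mathbf 1\{d>\sigma_r(c)\}-d\bigr),
\]
where the sum is finite, the $\alpha_r$ are continuous and piecewise polynomial, $\alpha_r\ge0$ for $r\ge1$, and the $\sigma_r$ are strictly increasing affine maps with algebraic coefficients. None of these depends on $\varepsilon$.

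For small $\varepsilon$ we have $\varepsilon\sum_{r\ge1}\alpha_r\le1$, so $m$ is weakly increasing in $d$. As a function of $c$, $m$ is right-continuous, its finitely many jumps are downward, and between jumps its slope is at most $-\frac12$. Finally, the integral of $\alpha_r(t)\mathbf 1\{d>\sigma_r(t)\}$ over $[0,c]$ equals the integral of $\alpha_r$ from $0$ to $\min\{c,(\sigma_r^{-1}(d))_+\}$. So $v$ is continuous and piecewise polynomial, and we have a piecewise polynomial uniform game.

\emph{Step 4: Every symmetric equilibrium runs the program.} In the rest of this proof, $[x]$ denotes the truncation of $x$ to $[0,1]$. For measurable $\beta:\Theta\to C$, put $S(c)=\Pr(\beta(\theta)>c)$, $y=\E\beta(\theta)-\frac12$ and $\omega=\E\,\omega_{\beta(\theta)}$. As $\Pi$ is affine,
\begin{equation}\label{basic}
\begin{gathered}
z_\beta(c)=y-c+\varepsilon\,\Pi\tilde\omega(c),\qquad \int_CS(c)\,dc=y+\tfrac12,\\
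\omega(8c-4)=S(c)-(1+y-c)\quad\text{for }c\in[\tfrac38,\tfrac58].
\end{gathered}
\end{equation}
The function $\Pi\tilde\omega$ is bounded uniformly in $\beta$ and $\varepsilon$. On the range $[-\frac12,\frac12+\rho]$ of $y$, direct integration gives
\[
\Phi(y):=\int_C[1+y-c]\,dc-y-\tfrac12=\tfrac12(-y)_+^2-\tfrac12(y-\rho)_+^2.
\]

Suppose that $\beta$ is a symmetric equilibrium. By Lemma 2, $S(c)=[1+z_\beta(c)]$ for $c<1+\rho$. Then (\ref{basic}) gives $\Phi(y)=O(\varepsilon)$, and hence $|y|\le\frac18$. It follows that neither $1+y-c$ nor $1+z_\beta(c)$ is truncated for $c\in[\frac14,\frac34]$. By (\ref{basic}) again,
\[
\omega=\varepsilon(\tau_{s,0}+K\tilde\omega)\quad\text{on }[-1,1].
\]
The right-hand side is a contraction in $\omega$ for the supremum norm, and the restriction of $w^*$ is a fixed point. So $\tilde\omega=w^*$. Therefore $z_\beta$ equals $z^y(c):=y-c+\zeta(c)$, where
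\[
\zeta(c)=\varepsilon\,\Pi w^*(c)=\chi(8c-4)\,w^*(8c-4)+\varepsilon(\rho-c)_+\,\xi^-(c)-\varepsilon(c-1)_+\,\xi^+(c-1).
\]
Moreover, $y$ is a zero of
\[
\Psi(y):=\int_C[1+z^y(c)]\,dc-y-\tfrac12.
\]

\emph{Step 5: The zeros of $\Psi$.} Let $|y|\le\frac18$. The three terms of $\zeta$ have disjoint supports. The first is supported in $[\frac14,\frac34]$, where there is no truncation. Since $\sum_{k\in\mathbb Z}\chi(x+k)=3$, it contributes $\frac38\int_0^1w^*(x)\,dx=0$ to $\Psi$. Hence $\Psi=\Phi+J^--J^+$, where
\begin{align*}
J^-(y)&=\int_0^\rho\bigl([1+y-x+\zeta(x)]-[1+y-x]\bigr)\,dx,\\
J^+(y)&=\int_0^\rho\bigl([y-x]-[y-x+\zeta(1+x)]\bigr)\,dx.
\end{align*}
By (\ref{output}), both integrands are nonnegative. The first is positive exactly when $y<x<a$, and the second exactly when $b<x<y$. If $y<a$, then $\Phi(y)\ge0$, $J^-(y)>0$ and $J^+(y)=0$. If $y>b$, then $\Phi(y)\le0$, $J^-(y)=0$ and $J^+(y)>0$. If $y\in[a,b]$, all three terms vanish. So $\Psi(y)=0$ if and only if $y\in[a,b]$.

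\emph{Step 6: Every zero gives an equilibrium.} Let $y\in[a,b]$. The Lipschitz constant of $\zeta$ is $O(\varepsilon)$, so $z^y$ is continuous and strictly decreasing. Put $\beta=\beta^{z^y}$. By Lemma 2, $S(c)=[1+z^y(c)]$ for $c<1+\rho$, and $\Psi(y)=0$ shows that $\E\beta(\theta)=y+\frac12$. By (\ref{basic}), $\omega$ is the restriction of $w^*$, and thus $z_\beta=z^y$. So $\beta$ is an equilibrium.

The symmetric equilibria are therefore exactly the functions $\beta^{z^y}$ with $y\in[a,b]$. As $\zeta$ vanishes on $[a,\frac14]$, we have $\beta^{z^y}(\theta)=y+\theta$ for $\theta\in[0,\frac15]$. By Lemma 1, $P_1(\theta)=[a+\theta,b+\theta]$ for these $\theta$.
\end{proof}

\subsection*{Proof of Theorem 2}

We first construct two families of rational functions that take the place of the waves.

\begin{lemma}
There are odd rational functions $\phi_n,\psi_n$ on $[-1,1]$, for $n\ge0$, with rational coefficients and with $\phi_0(c)=\psi_0(c)=c$, such that:

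(a) $\int_{-1}^1\phi_n'(c)\psi_k'(c)\,dc$ is positive if $n=k$ and zero otherwise.

(b) For every Collatz map $g$, the series
\[
R(c,d)=\sum_{n\ge1}2^{-n}\phi_{g(n)}(c)\,\psi_n(d)
\]
converges uniformly on $[-1,1]^2$ together with all its derivatives. Its sum is a rational function with rational coefficients, which can be computed from the data defining $g$.
\end{lemma}

\begin{proof}
Let $x=x(c)=2\arctan c$, which ranges over $[-\frac\pi2,\frac\pi2]$. Then $e^{\mathrm ix}=(1+\mathrm ic)/(1-\mathrm ic)$ and $dx/dc=1+\cos x$. For every integer $k$, $\sin kx$ is an odd rational function of $c$ with rational coefficients and no real poles. For a positive multiple $\nu$ of $4$, put
\[
\eta_\nu(c)=2(\nu^2-1)\sin\nu x-\nu(\nu-1)\sin(\nu+1)x-\nu(\nu+1)\sin(\nu-1)x.
\]
Then $\eta_\nu(1)=2\nu$ and $d\eta_\nu/dx=2\nu(\nu^2-1)(1-\cos x)\cos\nu x$. For $n\ge1$, define
\[
\phi_n=\eta_{4n+4}-(n+1)\eta_4,\qquad\psi_n=\sin(4n+4)x.
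\]
These functions vanish at $c=\pm1$, which gives (a) when exactly one index is zero. The case $n=k=0$ is clear. For $k\ge1$ and $\nu'=4k+4$, changing variables gives
\[
\int_{-1}^1\eta_\nu'\psi_k'\,dc=2\nu(\nu^2-1)\nu'\int_{-\pi/2}^{\pi/2}\sin^2x\,\cos\nu x\,\cos\nu'x\,dx.
\]
We have $\sin^2x=\frac12(1-\cos2x)$, and $\nu\pm\nu'$ are multiples of $4$. So the last integral is $\pi/4$ if $\nu=\nu'$ and zero otherwise. As $\nu'\ne4$, this proves (a).

Each derivative of $\phi_{g(n)}$ and $\psi_n$ is bounded by a polynomial in $n$, which gives the convergence in (b). Now fix $r$ and consider the terms with $n=Qj+r$ and $j\ge1$. Either $g(n)=0$ for all these terms, or $g(n)=\alpha_rj+\gamma_r\ge1$ for all of them. In both cases, writing the sines as exponentials expresses the $j$th term as a fixed finite sum of expressions $F\,p(j)\,Y^j$. Here $F$ is a rational function of $(c,d)$ over $\Q(\mathrm i)$ without real poles, $p$ is a polynomial over $\Q(\mathrm i)$, and
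\[
Y=2^{-Q}e^{\mathrm i(kx(c)+k'x(d))}
\]
for integers $k,k'$. The sum $\sum_{j\ge1}p(j)Y^j$ is a computable polynomial in $Y$ divided by a power of $1-Y$, and $|Y|<1$ for real $c,d$. So $R$ is a rational function over $\Q(\mathrm i)$ whose denominator has no real zero. Multiply the numerator and the denominator by the conjugate of the denominator. As $R$ is real, this gives rational coefficients.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let
\[
W_1(c,d)=R(c,d)+\phi_s(c),\qquad W_2(c,d)=R(c,d)+\phi_s(c)\,d.
\]
Using Tarski's theorem, compute $\varepsilon_0$ such that all partial derivatives of orders one to three of $\varepsilon_0R$ and of $\varepsilon_0\phi_s$ are at most $\frac14$ in absolute value. In both games $v_{cc}\le-\frac12$ and $v_{cd}\ge\frac12$, so they are uniform games with $m=v_c$. To treat them together, put $H=1$ in game (b). In this proof, $[x]$ is the truncation of $x$ to $[-H,H]$ and $\|\cdot\|$ is the supremum norm.

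\emph{Step 1: The best response map.} Write $\iota(c)=c$ and $e=\varepsilon\phi_s'$. For continuous $w$ on $[-1,1]$, put $\langle w\rangle=\frac12\int_{-1}^1w(t)\,dt$ and
\[
Aw(c)=\frac1{2H}\int_{-1}^1v_{cd}(c,t)w(t)\,dt,\qquad
Kw(c)=\frac\varepsilon{2H}\int_{-1}^1R_{cd}(c,t)w(t)\,dt.
\]
The kernel of $A$ is strictly positive and even in $t$, so $A\iota=0$.

Let $z$ be continuous and strictly decreasing. By Lemma 2, $\Pr(\beta^z(\theta)>t)=\frac12+[z(t)]/(2H)$ for $t\in[-1,1)$. Hence every odd smooth function $\psi$ satisfies
\[
\E\,\psi(\beta^z(\theta))=\psi(-1)+\int_{-1}^1\psi'(t)\Pr(\beta^z(\theta)>t)\,dt=\frac1{2H}\int_{-1}^1\psi'(t)[z(t)]\,dt.
\]
The function $v_c(c,d)+c-e(c)$ in game (a), and the function $v_c(c,d)+c$ in game (b), is odd in $d$. It follows that $z_{\beta^z}=Tz$, where
\begin{align*}
Tz&=-\iota+e+A[z],&Aw&=\langle w\rangle+Kw&&\text{in game (a)},\\
Tz&=-\iota+A[z],&Aw&=\langle w\rangle(1+e)+Kw&&\text{in game (b)}.
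\end{align*}
So every continuous, strictly decreasing fixed point $z$ of $T$ gives an equilibrium $\beta^z$. Conversely, every symmetric equilibrium $\beta$ gives a fixed point $z_\beta$, and distinct ordered equilibria give distinct ordered fixed points.

\emph{Step 2: Running the Collatz map.} By Lemma 3, $K1=0$, and for $n\ge1$ we have $\langle\phi_n'\rangle=0$ and $K\phi_n'=\lambda_n\phi'_{g(n)}$ with $\lambda_n>0$. Recall that $\phi_0'=1$. By the choice of $\varepsilon_0$, both $\|Kw\|$ and $\|(Kw)'\|$ are at most $\frac14\|w\|$. Thus $w^*=\sum_{k\ge0}K^ke$ satisfies
\[
w^*=e+Kw^*,\qquad\|w^*\|\le\tfrac13,\qquad\|(w^*)'\|\le\tfrac13.
\]
The term $K^ke$ is a positive multiple of $\phi'_{g^k(s)}$ until the sequence reaches $0$, and all later terms vanish. Hence $\delta:=\langle w^*\rangle$ is positive if $s$ halts and zero otherwise.

\emph{Step 3: A maximum principle.} Suppose that $Ap=p$ for a continuous $p>0$, and that $z_1\le z_2$ are distinct continuous fixed points of $T$. We claim that $z_2-z_1=\mu p$ for some $\mu>0$, and that $z_1$ and $z_2$ take values in $[-H,H]$.

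Let $\mu>0$ be the maximum of $(z_2-z_1)/p$, attained at $c_0$. We have $[z_2]-[z_1]\le z_2-z_1\le\mu p$ and $z_2-z_1=A([z_2]-[z_1])$. So $A$ maps the continuous nonnegative function $\mu p-([z_2]-[z_1])$ to a function that vanishes at $c_0$. As the kernel is strictly positive, $[z_2]-[z_1]=\mu p$. Hence $[z_2]-[z_1]=z_2-z_1>0$ everywhere, which is only possible if neither function is truncated. This proves the claim.

\emph{Step 4: Game (a).} Here $A1=1$. Suppose that $l\ne h$. By Step 3 with $p=1$, the fixed point $z_h$ is not truncated. So $w=z_h+\iota$ satisfies $w=e+\langle w\rangle+Kw$. Since $\|K\|<1$ and $K1=0$, this gives $w=w^*+\langle w\rangle$. Taking means yields $\delta=0$. Therefore the game is dominance solvable if $s$ halts.

If $s$ does not halt, then $\delta=0$. The functions $z^\pm=-\iota+w^*\pm(H-2)$ are strictly decreasing, take values in $[-H,H]$, and are fixed points of $T$. As $z^+>H-4$ and $z^-<4-H$, a player with $|\theta|\le H-4$ chooses $1$ in the first equilibrium and $-1$ in the second. By Lemma 1, $P_i(\theta)=C$.

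\emph{Step 5: Game (b).} The function $-\iota$ is a fixed point of $T$, and it gives the equilibrium $c=\theta$. Put $p=1+w^*$, so that $\frac23\le p\le\frac43$. Then
\[
Ap=(1+\delta)(1+e)+Kw^*=p+\delta(1+e).
\]
Suppose that $s$ does not halt, so that $Ap=p$. If $h$ differs from the equilibrium $c=\theta$, then Step 3 gives $z_h=-\iota+\mu p$ with $\mu>0$ and $z_h\le1$. This fails at $c=-1$. In the same way, if $l$ differs from it, then $z_l=-\iota-\mu p\ge-1$, which fails at $c=1$. So $l=h$.

Suppose that $s$ halts, and let $z=-\iota+\mu p$ with $\mu>0$ small. This function is strictly decreasing. The difference $z-[z]$ lies between $0$ and $\frac43\mu$, and it vanishes for $c\ge-1+\frac43\mu$. Hence
\[
Tz-z=\mu\delta(1+e)-A(z-[z])\ge\tfrac34\mu\delta-O(\mu^2)>0.
\]
So the best response to $\beta^z$ is at least $\beta^z$, and $h\ge\beta^z$ by Lemma 1(b). As $z(0)>0$, we obtain $h(0)>0\ge l(0)$.
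\end{proof}

\subsection*{Proof of Corollary 1}

\begin{proof}
We recall the construction of Conway (1972). Take a deterministic register program whose halting problem is undecidable. Code its configurations as in Step 1 of the proof of Theorem 1, and let $Q$ be the product of its primes. The residue of a code modulo $Q$ reveals the state and which registers are zero. So one step multiplies the code by a rational number that depends only on this residue, and whose denominator divides both $Q$ and the code. Let $g$ be this map, with $g=0$ on the residue classes that have a final state or do not have exactly one state. Then $g$ is a Collatz map. The halting values of $s$ can be listed but not decided, so no algorithm stops on exactly the values that do not halt.

The first two statements now follow from Theorem 2(b) and Theorem 2(a), respectively. For the third, apply the supposed algorithm to the game of Theorem 2(a). The length of $P_1^k(0)$ is at most $1$ if $s$ halts and equals $2$ otherwise. By the first part of the proof of Theorem 1, this length can be computed to any precision. This would decide whether $s$ halts.
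\end{proof}

\subsection*{Proof of Theorem 3}

\begin{proof}
We treat $h$. Let $Z_j$ be the set of polynomials in $c_j$ that are strictly decreasing on $C_j$ and whose degree is at most that of $v_j$. It is a semialgebraic set of coefficient vectors, and $(z,\theta)\mapsto\beta^z(\theta)$ is semialgebraic on $Z_j\times\R$.

Let $F_{ij}$ be the distribution function of $\bar f_{ij}$. By Lemma 2, for every integer $r\geq1$,
\[
\int\beta^z(\theta_j)^r\bar f_{ij}(\theta_j)\,d\theta_j=\underline c_j^{\,r}+\int_{C_j}rc^{r-1}\bigl(1-F_{ij}(-z(c))\bigr)\,dc.
\]
Finitely many breakpoints $t_1<\dots<t_n$ split $\R$ into intervals on which $F_{ij}$ is a polynomial. The points $\beta^z(t_1)\le\dots\le\beta^z(t_n)$ split $C_j$ into intervals, possibly of length zero, on each of which the integrand is a fixed polynomial in $c$ and the coefficients of $z$. So the moment is a polynomial in these coefficients and these points. It is therefore a semialgebraic function of $z$.

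Against a profile $(\beta^{z_j})_{j\ne i}$ and under the belief $\bar f_i$, the expectation of $\partial v_i/\partial c_i$ is an element of $Z_i$. By independence, its coefficients are polynomials in finitely many of the above moments. Hence the set $Z^*$ of profiles $(z_i)_{i\in N}$ for which this expectation equals $z_i$, for every $i$, is semialgebraic. The fixed points of $\bar B$ are exactly the profiles $(\beta^{z_i})_{i\in N}$ with $(z_i)_{i\in N}\in Z^*$. By Lemma 1(b),
\[
h_i(\theta_i)=\max\{\beta^{z_i}(\theta_i):(z_j)_{j\in N}\in Z^*\}.
\]
All these formulas can be written down from the description of the game, so Tarski's theorem gives the result.
\end{proof}

\subsection*{Proof of Theorem 4}

The proof starts from the familiar observation that a bounded monotone iteration must soon take a small step, see for example Etessami et al.\ (2020, Section 2).

\begin{proof}
We treat the upper bounds, as the lower bounds are symmetric. The inequality $h\le h^k$ is part of Lemma 1. Put $t'=t-\Lambda/k$, write $h^r$ for $h^r(\cdot\,;t')$, and let
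\[
D_r=\sum_i\sum_{j\ne i}L_{ij}\int\bigl(h_j^{r-1}(\theta_j)-h_j^r(\theta_j)\bigr)\bar f_{ij}(\theta_j)\,d\theta_j.
\]
All terms are nonnegative and $D_1+\dots+D_k\le\Lambda$. So $D_r\le\Lambda/k$ for some $r\le k$. Replacing the choice belief $h^{r-1}$ by $h^r$ lowers each player's expected marginal utility by at most $D_r$, at every choice. Raising the subsidy from $t'$ to $t$ raises it by $\Lambda/k$. Hence $h^r\le\bar B(h^r)$ in the game with subsidy $t$. Lemma 1(b) gives $h^k\le h^r\le h(\cdot\,;t)$.

By induction on $k$, the function $t\mapsto h_i^k(\theta_i;t)$ is weakly increasing, and its values lie in $C_i$. The difference between such a function and its translate by $\Lambda/k$ has integral at most $(\bar c_i-\underline c_i)\Lambda/k$.

Finally, for each player fix a countable dense subset of $\Theta_i$ that contains the endpoints. For $t$ outside a countable set, the monotone functions $h_i(\theta_i;\cdot)$ are continuous at $t$ for all these parameters. At these parameters, the inequalities
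\[
h_i(\theta_i;t-\Lambda/k)\le h_i^k(\theta_i;t-\Lambda/k)\le h_i(\theta_i;t)
\]
show that the middle term converges to $h_i(\theta_i;t)$. The middle term is monotone in $\theta_i$ and the limit is continuous in $\theta_i$, so convergence holds at every parameter. Since also $h_i^k(\theta_i;t)\to h_i(\theta_i;t)$, the gap tends to zero.
\end{proof}

\section*{References}
\small
\setlength{\parskip}{0.35em}

Athey, S. (2001). Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. \emph{Econometrica}, 69, 861--889.

Battigalli, P., \& Siniscalchi, M. (2003). Rationalization and incomplete information. \emph{Advances in Theoretical Economics}, 3(1).

Berg, L., \& Meinardus, G. (1994). Functional equations connected with the Collatz problem. \emph{Results in Mathematics}, 25, 1--12.

Bernheim, B. D. (1984). Rationalizable strategic behavior. \emph{Econometrica}, 52, 1007--1028.

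Conway, J. H. (1972). Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference} (pp. 49--52). University of Colorado.

Dang, C., Qi, Q., \& Ye, Y. (2011). \emph{Computational models and complexities of Tarski's fixed points}. Technical report, Stanford University.

Dresher, M., Karlin, S., \& Shapley, L. S. (1950). Polynomial games. In \emph{Contributions to the Theory of Games I} (pp. 161--180). Princeton University Press.

Etessami, K., Papadimitriou, C., Rubinstein, A., \& Yannakakis, M. (2020). Tarski's theorem, supermodular games, and the complexity of equilibria. In \emph{Innovations in Theoretical Computer Science}. Full version: arXiv:1909.03210.

Fayaz-Bakhsh, M., \& Fazli, M. (2026). Who observes whom: Network rationalizability and its complexity. arXiv:2611.20110.

Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. \emph{Mathematical Systems Theory}, 1, 1--49.

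Glicksberg, I., \& Gross, O. (1953). Notes on games over the square. In \emph{Contributions to the Theory of Games II} (pp. 173--182). Princeton University Press.

Hirota, D. (2026). When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Hochman, M., \& Meyerovitch, T. (2010). A characterization of the entropies of multidimensional shifts of finite type. \emph{Annals of Mathematics}, 171, 2011--2038.

Massai, L., Como, G., \& Fagnani, F. (2022). Equilibria and systemic risk in saturated networks. \emph{Mathematics of Operations Research}, 47. arXiv:1912.04815.

Milgrom, P., \& Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58, 1255--1277.

Minsky, M. L. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

Morris, S., \& Shin, H. S. (2006). Heterogeneity and uniqueness in interaction games. In \emph{The Economy as an Evolving Complex System III}. Oxford University Press.

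Moulin, H. (1984). Dominance solvability and Cournot stability. \emph{Mathematical Social Sciences}, 7, 83--102.

Prasad, K. (1991). Computability and randomness of Nash equilibrium in infinite games. \emph{Journal of Mathematical Economics}, 20, 429--442.

Richter, M. K., \& Wong, K.-C. (1999). Non-computability of competitive equilibrium. \emph{Economic Theory}, 14, 1--27.

Shevchenko, I. O., Liu, J., \& Liu, X. (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

Specker, E. (1949). Nicht konstruktiv beweisbare S\"atze der Analysis. \emph{Journal of Symbolic Logic}, 14, 145--158.

Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

Topkis, D. M. (1979). Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization}, 17, 773--787.

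van Sloun, J. (2025). Rationalizability and monotonocity in games with incomplete information. arXiv:2501.15548.

Van Zandt, T., \& Vives, X. (2007). Monotone equilibria in Bayesian games of strategic complementarities. \emph{Journal of Economic Theory}, 134, 339--360.

Vives, X. (1990). Nash equilibrium with strategic complementarities. \emph{Journal of Mathematical Economics}, 19, 305--321.

\end{document}
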